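# Sharp complexity exponents for random-subspace cubic regularisation with undersized sketches

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the Random Subspace Adaptive Cubic Regularisation (R-ARC) method of Shao and Cartis when its sketching matrices are too small to be subspace embeddings. The dimension is fixed, the gradient and Hessian are Lipschitz continuous, and their augmented matrix has rank at most $r$. For any distribution of sketches with $l$ rows, we show that the worst-case expected number of iterations needed to reach gradient norm $\epsilon$ is $\Omega(\epsilon^{-7/4})$ if $l=r-1$, $\Omega(\epsilon^{-2}/\log(1/\epsilon))$ if $l=r-2$, and $\Omega(\epsilon^{-2})$ if $l\le r-3$. Inexact steps are covered under a moment condition on the sketch. Gaussian sketches attain all three bounds when the reduced models are minimised globally and the regularisation is strong enough for every step to be accepted. In that setting, the exponents that sketching distributions can produce are exactly $3/2$ and the numbers in $[7/4,2]$. The exponent is $3/2$ if and only if the sketch is injective, with positive probability, on each $r$-dimensional subspace.

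## 1. Introduction

Cubic regularisation finds a point with gradient norm at most $\epsilon$ in $\mathcal O(\epsilon^{-3/2})$ iterations [12], and this order is optimal in high dimension [2]. The R-ARC method [13, 14] makes each iteration cheaper by restricting the step to the row space of a random $l\times d$ matrix. Shao and Cartis show that it keeps the order $\epsilon^{-3/2}$ when this matrix embeds the column space of $[\nabla f\ \ \nabla^2 f]$ with high enough probability. For Gaussian matrices, their analysis takes $l$ to be a large enough multiple of the dimension $r$ of that space. For smaller sketches, the available guarantee is the first-order one, $\mathcal O(\epsilon^{-2})$ [3, 5].

We determine how far the embedding assumption can be weakened, and what each missing row costs.

| Sketch size | Worst-case expected number of iterations |
|---|---|
| $l\ge r$ | $\epsilon^{-3/2}$ |
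| $l=r-1$ | $\epsilon^{-7/4}$ |
| $l=r-2$ | $\epsilon^{-2}/\log(1/\epsilon)$ |
| $l\le r-3$ | $\epsilon^{-2}$ |

Here $d,r,l$ are fixed and $\epsilon\to0$. Each entry is a lower bound for every sketching distribution and all algorithm parameters, subject to a moment condition if steps are inexact. Each is attained by Gaussian sketches. For $l<r$, our upper bounds assume global model minimisation and sufficiently strong regularisation. The case $r=d$ places no rank restriction on the objective, so the table also gives the cost of discarding one, two or three directions in a general problem.

The intermediate rates come from rare iterations. Consider a valley whose floor has slope $\epsilon$. A subspace at angle $\delta$ to the floor allows a decrease of order $\min\{\epsilon^2/\delta^2,\epsilon^{3/2}\}$, and an angle below $\delta$ has probability of order $\delta^{r-l}$. The table lists the reciprocals of the resulting expectations. We prove that no sketching distribution does better on a suitably oriented valley, and that no other objective is harder for Gaussian sketches.

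## 2. The R-ARC method and the problem class

We write $\|\cdot\|$ for the Euclidean and spectral norms, $P_V$ for the orthogonal projector onto $V$, and $S^\dagger$ for the pseudoinverse of $S$.

**Definition 1** *Fix $1\le r\le d$ and $L,L_H,\Delta>0$. The class $\mathcal F$ consists of the $C^2$ functions $f:\mathbb R^d\to\mathbb R$ with $L_H$-Lipschitz Hessian such that $f(0)-\inf f\le\Delta$ and, for all $x$,*
$$\|\nabla^2f(x)\|\le L,\qquad \operatorname{rank}\,[\nabla f(x)\ \ \nabla^2f(x)]\le r .$$

The rank condition holds for functions that depend on only $r$ linear combinations of the variables. (In [14], $r$ denotes the rank of the Hessian alone.) The constant $L$ is finite unless we write $L=\infty$, which is the smoothness setting of [14].

**Algorithm 1 (R-ARC [14])**

**Initialisation.** Fix a distribution $\mathcal S$ on $\mathbb R^{l\times d}$ and constants $\gamma_1,\theta\in(0,1)$, $\gamma_2>1$, $\kappa_T\ge0$ and $0<\alpha_0\le\alpha_{\max}$. Start from $x_0=0$ and repeat the following for $k=0,1,\dots$

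**1. Trial step.** Draw $S_k\sim\mathcal S$ independently of the past. With $g_k=\nabla f(x_k)$ and $H_k=\nabla^2f(x_k)$, put
$$m_k(s)=\langle g_k,s\rangle+\tfrac12\langle s,H_ks\rangle+\tfrac1{3\alpha_k}\|s\|^3,\qquad \hat m_k(\hat s)=m_k(S_k^T\hat s).$$
Find $s_k=S_k^T\hat s_k$ with
$$\hat m_k(\hat s_k)\le0,\qquad \|\nabla\hat m_k(\hat s_k)\|\le\kappa_T\|s_k\|^2.\tag{1}$$

**2. Test.** Let $Q_k=-\langle g_k,s_k\rangle-\frac12\langle s_k,H_ks_k\rangle$. The iteration is *successful* if $f(x_k)-f(x_k+s_k)\ge\theta Q_k$.

**3. Update.** After a success, $x_{k+1}=x_k+s_k$ and $\alpha_{k+1}=\min\{\alpha_{\max},\gamma_2\alpha_k\}$. After a failure, $x_{k+1}=x_k$ and $\alpha_{k+1}=\gamma_1\alpha_k$.

Any measurable rule may be used to select a step satisfying (1). We call the steps *exact* if $s_k$ is a global minimiser of $m_k$ on the row space of $S_k$, and in that case we take $\kappa_T=0$. Define
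$$N_\epsilon=\min\{k:\|g_k\|\le\epsilon\},\qquad \mathcal N(\epsilon)=\sup_{f\in\mathcal F}\mathbb E N_\epsilon .$$

The first condition in (1) gives
$$Q_k\ge\frac{\|s_k\|^3}{3\alpha_k}\ge\frac{\|s_k\|^3}{3\alpha_{\max}},\tag{2}$$
so $f(x_k)$ is nonincreasing. Taylor's theorem gives $f(x_k)-f(x_k+s_k)\ge Q_k-L_H\|s_k\|^3/6$. Hence iteration $k$ is successful whenever
$$\alpha_k\le\alpha_{\rm low}:=2(1-\theta)/L_H,$$
and $\alpha_k\ge\alpha_{\min}:=\min\{\alpha_0,\gamma_1\alpha_{\rm low}\}$ for all $k$. All our upper bounds use the following counting argument.

**Lemma 2** *Let $f\in\mathcal F$, $n\ge1$ and $\pi>0$. Suppose that for every $k\ge k_0$, on the event $N_\epsilon>k$, the quantity*
$$\big(f(x_k)-f(x_{k+n})\big)/\Delta+\mathbf 1\{N_\epsilon\le k+n\}$$
*has expectation at least $\pi$, conditionally on the history before $S_k$ is drawn. Then $\mathbb EN_\epsilon\le k_0+2n/\pi$.*

**Proof** The sum of this quantity over the indices $k=k_0+in<N_\epsilon$ is at most $2$. Hence $\pi\sum_{i\ge0}\mathbb P(N_\epsilon>k_0+in)\le2$, which gives the claim. ∎

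## 3. Worst-case complexity for an arbitrary sketching distribution

Our bounds depend on the number of directions that the sketch is certain to miss.

**Definition 3** *The deficiency $q$ of $\mathcal S$ is the largest integer for which some fixed $r$-dimensional subspace $W$ satisfies $\dim(W\cap\ker S)\ge q$ almost surely.*

We always have $q\ge\max\{r-l,0\}$, with equality for Gaussian matrices. Deficiency zero means that $S$ is injective on each $r$-dimensional subspace with positive probability. Put
$$\Psi_\nu(A,B)=\int_0^A\min\{1,(B/\xi)^{\nu/2}\}\,d\xi .$$
This function is nondecreasing and homogeneous of degree one in $(A,B)$. For $B\le A$,
$$\Psi_0=A,\qquad\Psi_1=2\sqrt{AB}-B,\qquad\Psi_2=B\Big(1+\log\frac AB\Big),\qquad B\le\Psi_\nu\le3B\quad(\nu\ge3).\tag{3}$$
Finally, let $\beta(S)=1+3\alpha_{\max}\kappa_T\|S^\dagger\|$ and $\bar\beta=\mathbb E\beta(S)$.

**Theorem 4** *Let $\mathcal S$ have deficiency $q$, let $\bar\beta<\infty$, and let*
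$$0<\epsilon\le\epsilon_0:=\min\{L^2/(2L_H),\ (\Delta^2L_H/128)^{1/3}\}.$$
*There is a convex $f\in\mathcal F$ on which Algorithm 1, with any rule for selecting the steps, satisfies*
$$\mathbb P(N_\epsilon\le N)\le\frac{4\bar\beta\,\Psi}{\Delta}\,N\quad\text{for all }N\ge0,\qquad \mathbb EN_\epsilon\ge\frac{\Delta}{8\bar\beta\,\Psi},$$
*where $\Psi=\Psi_q\big(6\sqrt{\alpha_{\max}}\,\epsilon^{3/2},\,16r\epsilon^2/L\big)$.*

**Theorem 5** *The following hold for all parameters and step selection rules in Algorithm 1.*

*(i) If $q=0$, then $\mathcal N(\epsilon)=\Theta(\epsilon^{-3/2})$, even when $L=\infty$.*

*(ii) If $q\ge1$ and $\bar\beta<\infty$, then $\mathcal N(\epsilon)=\Omega(\epsilon^{-7/4})$. If in addition $L=\infty$, then $\mathcal N(\epsilon)=\infty$ for all small $\epsilon$.*

By (3), Theorem 4 gives the lower bounds in the table. Theorem 5 is a converse to the main theorem of [14]: under its smoothness assumptions and the moment condition, injectivity with positive probability is necessary for any uniform bound, and it suffices for the optimal order.

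The condition $\bar\beta<\infty$ is automatic when $\kappa_T=0$, when $S$ has orthonormal rows, or when $\mathcal S$ has finite support. It also holds for Gaussian matrices with $l<d$. Indeed, the norm of each column of $S^\dagger$ is then a constant divided by a $\chi$ variable with $d-l+1\ge2$ degrees of freedom.

We now construct the hard objectives. Let $W$ be an $r$-dimensional subspace and $e\in W$ a unit vector. Write $t(x)=\langle e,x\rangle$ and $y(x)=P_Wx-t(x)e$. Set $T=\Delta/(4\epsilon)$ and $b=\sqrt{2\epsilon/L_H}$, and define $h:\mathbb R\to\mathbb R$ by
$$h(0)=0,\qquad h'(0)=-2\epsilon,\qquad h''(t)=L_H\max\{0,\ b-|t-T-b|\}.$$
Thus $h'=-2\epsilon$ on $(-\infty,T]$ and $h'=0$ on $[T+2b,\infty)$. Let
$$f_{W,e}(x)=\tfrac L2\|y(x)\|^2+h(t(x)).$$
For $\epsilon\le\epsilon_0$ we have $0\le h''\le L_Hb\le L$ and $-\inf h\le2\epsilon(T+2b)\le\Delta$. The function $h''$ is $L_H$-Lipschitz, and $f_{W,e}$ depends only on $P_Wx$. So $f_{W,e}$ is convex and belongs to $\mathcal F$.

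**Lemma 6** *For a matrix $S$ with row space $V$, let $\zeta=\|P_{W\cap\ker S}\,e\|$ and*
$$G(S)=\min\Big\{6\sqrt{\alpha_{\max}}\,\big(\epsilon\|P_Ve\|\big)^{3/2},\ \frac{8\beta(S)\epsilon^2}{L\zeta^2}\Big\},$$
*where the second entry is infinite if $\zeta=0$. For $\epsilon\le\epsilon_0$, Algorithm 1 applied to $f_{W,e}$ satisfies $\mathbb P(N_\epsilon\le N)\le2N\,\mathbb EG/\Delta$ and $\mathbb EN_\epsilon\ge\Delta/(4\,\mathbb EG)$.*

**Proof** On the half-space $t\le T$, the objective has gradient norm at least $2\epsilon$ and agrees to second order with the quadratic $\bar f=\frac L2\|y\|^2-2\epsilon t$. Consider the potential
$$\Phi=\tfrac L2\|y\|^2+2\epsilon t=\bar f+4\epsilon t .$$
We claim that $\Phi(x_{k+1})-\Phi(x_k)\le G(S_k)$ whenever $t(x_k)\le T$.

This is clear for an unsuccessful iteration. For a successful one, drop the index $k$ and write $\tau=t(s)$ and $u=y(s)$. We have $Q=\bar f(x)-\bar f(x+s)$, even if $x+s$ leaves the half-space. So the increment of $\Phi$ is $4\epsilon\tau-Q$. Since $s\in V$, (2) gives
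$$4\epsilon\tau-Q\le4\epsilon\|P_Ve\|\,\|s\|-\frac{\|s\|^3}{3\alpha_{\max}}\le\frac{16}3\sqrt{\alpha_{\max}}\,\big(\epsilon\|P_Ve\|\big)^{3/2}.$$

For the second bound, note that $\nabla\hat m(\hat s)$ lies in the range of $S$, and that the projection of $\hat s$ onto this range is $(S^\dagger)^Ts$. By (1),
$$-Q+\tfrac L2\|u\|^2+\frac{\|s\|^3}{\alpha}=\langle\nabla\hat m(\hat s),\hat s\rangle\le\kappa_T\|S^\dagger\|\,\|s\|^3 .$$
Together with (2), this yields $\frac L2\|u\|^2\le\beta(S)Q$.

Suppose that $\zeta>0$. The vector $p=P_{W\cap\ker S}\,e$ lies in $W$ and is orthogonal to $s$, so $0=\zeta^2\tau+\langle p,u\rangle$. Hence $\zeta|\tau|\le\|u\|$, and
$$4\epsilon\tau-Q\le4\epsilon|\tau|-\frac{L\zeta^2\tau^2}{2\beta(S)}\le\frac{8\beta(S)\epsilon^2}{L\zeta^2}.$$
This proves the claim.

If $N_\epsilon\le N$, there is a first index $k\le N$ with $t(x_k)>T$. At this index $\Phi(x_k)>\Delta/2$, whereas $\Phi(x_0)=0$. Therefore $\sum_{k<N}G(S_k)>\Delta/2$, and Markov's inequality gives the first assertion. Summing the bound $\mathbb P(N_\epsilon>N)\ge\max\{0,1-2N\,\mathbb EG/\Delta\}$ over $N\ge0$ gives the second. ∎

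**Proof of Theorem 4** Take $W$ from Definition 3. Let $e=w/\|w\|$, where $w$ is a standard Gaussian vector in $W$, and fix $S$ with $\dim(W\cap\ker S)\ge q$.

The event $\|w\|^2\le2r$ has probability at least $1/2$ and is independent of $e$. If it occurs and $\zeta\le\delta$, then $q$ fixed orthonormal coordinates of $w$ all have modulus at most $\sqrt{2r}\,\delta$. Thus
$$\mathbb P_e(\zeta\le\delta)\le2(2r\delta^2)^{q/2}.\tag{4}$$
With $A=6\sqrt{\alpha_{\max}}\,\epsilon^{3/2}$, and using $\beta(S)\ge1$, we obtain
$$\mathbb E_eG(S)\le\beta(S)\int_0^A\mathbb P_e\Big(\zeta^2\le\frac{8\epsilon^2}{L\xi}\Big)d\xi\le2\beta(S)\Psi .$$
By Fubini's theorem, some fixed $e$ has $\mathbb E_SG\le2\bar\beta\Psi$. Apply Lemma 6 to this $e$. ∎

**Proof of Theorem 5** Part (ii) follows from Theorem 4. For $L=\infty$, use that $\Psi\to0$ as $L\to\infty$ when $q\ge1$. The lower bound in (i) follows from Lemma 6, because $G\le6\sqrt{\alpha_{\max}}\,\epsilon^{3/2}$.

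For the upper bound, let $\sigma_W(S)=\min\{\|Sz\|:z\in W,\ \|z\|=1\}$. By Fatou's lemma, the sets
$$\big\{W:\ \mathbb P\big(\sigma_W(S)>1/j,\ \|S\|\le j\big)>1/j\big\},\qquad j=1,2,\dots,$$
are open in the compact manifold of $r$-dimensional subspaces. They increase with $j$, and they cover the manifold because $q=0$. So a single $j$ works for all $W$.

Let $W_k$ be an $r$-dimensional subspace containing the columns of $[g_k\ H_k]$. Call iteration $k$ *good* if $\sigma_{W_k}(S_k)>1/j$ and $\|S_k\|\le j$. On a good iteration we use the embedding argument of [13]. Since $\nabla\hat m_k(\hat s_k)=S_k(g_k+H_ks_k+\|s_k\|s_k/\alpha_k)$ and $g_k+H_ks_k\in W_k$,
$$\|\nabla f(x_k+s_k)\|\le\big(j\kappa_T+j^2/\alpha_{\min}+L_H/2\big)\|s_k\|^2 .$$
By (2), a good successful iteration either gives $\|g_{k+1}\|\le\epsilon$ or decreases $f$ by at least $c\epsilon^{3/2}$, where $c>0$ does not depend on $f$ or $\epsilon$.

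Choose $n$ with $\gamma_1^{n-1}\alpha_{\max}\le\alpha_{\rm low}$. Any $n$ consecutive iterations include a successful one, and they are all good with conditional probability at least $j^{-n}$. Lemma 2 applies with $\pi=j^{-n}\min\{1,c\epsilon^{3/2}/\Delta\}$. ∎

**Remark 7** Other choices of $e$ in Lemma 6 give two further limits.

(a) Suppose that $q\ge1$ and that $\mathcal S$ has finite support, as do sampling, CountSketch and random sign matrices. Choosing $e$ outside finitely many proper subspaces of $W$ makes $\zeta>0$ for every $S$ in the support. Then $\mathbb EG=\mathcal O(\epsilon^2)$, so $\mathcal N(\epsilon)=\Omega(\epsilon^{-2})$. These ensembles lose the whole second-order advantage already at $l=r-1$.

(b) For $e$ uniform on the unit sphere of $\mathbb R^d$, Jensen's inequality gives $\mathbb E\|P_Ve\|^{3/2}\le(l/d)^{3/4}$. Hence every distribution satisfies
$$\mathcal N(\epsilon)\ge\frac{\Delta}{24\sqrt{\alpha_{\max}}}\,(d/l)^{3/4}\epsilon^{-3/2}\qquad(\epsilon\le\epsilon_0).$$
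For fixed $\alpha_{\max}$, this matches the factor $S_{\max}^{3/2}\asymp(d/l)^{3/4}$ in the Gaussian bound of [14].

## 4. Sharpness with scaled Gaussian sketching matrices

A scaled Gaussian matrix has independent $N(0,1/l)$ entries. Both theorems in this section assume that
$$\text{the steps are exact and }\ \alpha_{\max}\le2(1-\theta)/L_H.\tag{5}$$
Every iteration is then successful, and $\alpha_k=\alpha_{\max}$ from some deterministic index $k_0$ onwards.

**Theorem 8** *Assume (5), and let $\mathcal S$ be scaled Gaussian with $1\le l<r$. For all sufficiently small $\epsilon$, $\mathcal N(\epsilon)$ lies within factors depending only on $d$ of*
$$\Delta\big/\Psi_{r-l}\big(\sqrt{\alpha_{\max}}\,\epsilon^{3/2},\ \epsilon^2/L\big).$$

**Theorem 9** *Assume (5) and $r\ge2$. There exist a sketch size $l$ and a distribution $\mathcal S$ with $\mathcal N(\epsilon)=\Theta(\epsilon^{-a})$ if and only if $a=3/2$ or $7/4\le a\le2$.*

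For $l=r-1$ and $\alpha_{\max}\asymp1/L_H$, Theorem 8 gives the order $\Delta L^{1/2}L_H^{1/4}\epsilon^{-7/4}$. The same expression bounds the cost of accelerated gradient methods [11], although R-ARC uses no momentum.

When $q=1$ or $q=2$, the expected decrease alone cannot prove Theorem 8. Near a well-conditioned minimiser, a gradient of size $\epsilon$ allows a decrease of only $\mathcal O(\epsilon^2)$. We show that whenever the expected decrease is too small, the method has a large enough chance of stopping at the next iterate.

**Lemma 10** *Let $V$ be a uniformly distributed $l$-dimensional subspace of $\mathbb R^r$, where $l\ge1$ and $q=r-l\ge1$. Let*
$$m(s)=\langle g,s\rangle+\tfrac12\langle s,Hs\rangle+\tfrac13\|s\|^3,\qquad D=-\min_{s\in V}m(s),$$
*with $H$ symmetric, $\|H\|\le1$ and $\|g\|\ge\eta$. Call $V$ terminal if every minimiser $s$ of $m$ on $V$ satisfies $\|g+Hs\|\le\eta$ and $\|s\|^2\le\eta$. There are $c,\eta_0>0$, depending only on $r$, such that the following hold for $0<\eta\le\eta_0$.*

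*(a) $\mathbb P(D\ge c\eta^2)\ge c$.*

*(b) If $q=1$, then $\mathbb P(D\ge c\eta^{3/2})\ge c\eta^{1/4}$ or $\mathbb P(V\text{ is terminal})\ge c\eta^{1/2}$.*

*(c) If $q=2$, then $\mathbb ED\ge c\eta^2\log(1/\eta)$ or $\mathbb P(V\text{ is terminal})\ge c\eta^{1/2}$.*

**Proof** The constant $c=c(r)>0$ may change from line to line, and $\eta$ is small in terms of $r$. For a unit vector $v$, the variable $\operatorname{dist}(v,V)^2$ has the $\mathrm{Beta}(q/2,l/2)$ distribution. Hence
$$\mathbb P(\operatorname{dist}(v,V)\le\delta)\ge c\delta^q\qquad(0<\delta\le1).\tag{6}$$

For $0<\lambda\le\min\{1,\|g\|\}$, evaluating $m$ at $-\lambda P_Vg/(2\|g\|)$ gives
$$D\ge\frac{\lambda^2\|P_Vg\|^2}{4\|g\|^2}.\tag{7}$$
So $D\ge\lambda^2/8$ with probability at least $c$. This proves (a), and it proves the whole lemma if $\|g\|\ge1$. Assume from now on that $\|g\|<1$.

Let $s^*$ minimise $m$ on $\mathbb R^r$, and put $\rho=\|s^*\|$ and $M=H+\rho I$. Then $M\succeq0$ and $Ms^*=-g$ [4, Theorem 3.1]. In particular $\rho^2\le1+\rho$, so $0<\rho\le2$. Expanding both sides verifies the standard identity (see [1])
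$$m(s)-m(s^*)=\tfrac12\langle s-s^*,M(s-s^*)\rangle+\tfrac16(\|s\|-\rho)^2(2\|s\|+\rho).\tag{8}$$
Taking $s=0$ and then $s=P_Vs^*$ gives
$$-m(s^*)\ge\rho^3/6,\qquad \min_Vm-m(s^*)\le3\operatorname{dist}(s^*,V)^2.\tag{9}$$
By (9) and (6), with $v=s^*/\rho$ and $\delta=\sqrt\rho/6$,
$$\mathbb P(D\ge\rho^3/12)\ge c\rho^{q/2}.\tag{10}$$

*Part (b).* If $\rho\ge\sqrt\eta/2$, use (10). Otherwise, (6) shows that $\operatorname{dist}(s^*,V)\le\eta/10$ with probability at least $c\eta^{1/2}$. On this event, for any minimiser $s$ on $V$, both terms on the right of (8) are at most $3\eta^2/100$.

The second term gives $\|s\|\le\rho+\eta^{2/3}\le\sqrt\eta$. The first term, with $0\preceq M\preceq3I$, gives $\|M(s-s^*)\|\le\eta/2$. Since $g+Hs=M(s-s^*)-\rho s$, the subspace $V$ is terminal.

*Part (c).* Let $\Lambda=\log(1/\eta)$. If $\|g\|\ge\eta\Lambda$, then (7) gives $\mathbb ED\ge c\eta^2\Lambda^2$. If $\rho\ge\eta^{0.49}$, then (10) gives $\mathbb ED\ge c\eta^{1.96}$. We may therefore assume that
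$$\|g\|\le\eta\Lambda,\qquad\rho\le\eta^{0.49},\qquad\|M\|\le2 .$$
Put $\omega=\eta^{1/(100r)}$, and let $\Pi$ be the spectral projector of $M$ for the eigenvalues in $[0,\omega]$.

*Case 1: $\|\Pi g\|\ge\eta/2$.* Let $v=-\Pi g/\|\Pi g\|$ and $\sqrt\omega\le\delta\le1/(4\Lambda)$. If $\operatorname{dist}(v,V)\le\delta$, then $w=P_Vv$ satisfies
$$\langle g,w\rangle\le-\eta/4,\qquad\langle w,Hw\rangle\le\langle w,Mw\rangle\le2\omega+4\delta^2\le6\delta^2 .$$
For $t=\eta/(32\delta^2)$ we have $t\le\delta^2$, and so
$$m(tw)\le-t\eta/4+4t^2\delta^2=-\eta^2/(256\delta^2).$$
By (6), $\mathbb P(D\ge\xi)\ge c\eta^2/\xi$ whenever $\eta^2\Lambda^2/16\le\xi\le\eta^2/(256\omega)$. Integrating over this range gives $\mathbb ED\ge c\eta^2\Lambda$.

*Case 2: $\|\Pi g\|<\eta/2$.* We choose an $l$-dimensional reference subspace $V_0$ and a decomposition
$$g=g'-M\bar s,\qquad\bar s\in V_0,\quad g'\perp V_0,\quad\|g'\|\le\eta/2 .$$

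- If $\dim\ker\Pi\ge l$, take $\bar s=(I-\Pi)s^*$, $g'=\Pi g$, and any $V_0\subseteq\ker\Pi$ containing $\bar s$.
- Otherwise, let $V_0$ be spanned by eigenvectors for the $l$ largest eigenvalues of $M$. Take $\bar s=P_{V_0}s^*$ and $g'=g-P_{V_0}g$. Here $V_0^\perp\subseteq\operatorname{range}\Pi$, so $\|g'\|\le\|\Pi g\|$.

For all $u\in V_0$ and all linear maps $Y:V_0\to V_0^\perp$ with $\|Y\|\le\omega^3$, we have
$$\|Mu\|\le(2/\omega)\|P_{V_0}Mu\|,\qquad\|MYu\|\le2\omega^2\|Mu\|.\tag{11}$$
For the first choice of $V_0$, both inequalities follow from $\|P_{V_0}Mu\|\ge\omega\|u\|$ and $\|M\|\le2$. For the second choice, $V_0$ is invariant under $M$, and each eigenvalue on $V_0$ is at least each eigenvalue on $V_0^\perp$.

Let $\mathcal E$ be the event that $V=\{u+Yu:u\in V_0\}$ for some such $Y$. In the $2l$ coordinates given by $Y$, the law of $V$ has a positive continuous density that does not depend on $V_0$. Thus $\mathbb P(\mathcal E)\ge c\omega^{6l}\ge c\eta^{0.06}$.

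Suppose that $\mathcal E$ holds and $D\le\eta^{1.8}/6$. We show that $V$ is terminal. Let $s=u+Yu$ minimise $m$ on $V$, and set $z=g+Ms$. The first inequality in (9), applied within $V$, gives $\|s\|\le\eta^{0.6}$. Stationarity gives $P_Vz=(\rho-\|s\|)s$, so $\|P_Vz\|\le\eta^{1.09}$. Testing $z$ against $u'+Yu'$ for unit vectors $u'\in V_0$ yields
$$\|P_{V_0}z\|\le2\eta^{1.09}+\omega^3\|z\| .$$
The second inequality in (11) implies $\|MYu\|\le4\omega^2\|Ms\|\le4\omega^2(\|z\|+\|g\|)$. Now $z=g'+M(u-\bar s)+MYu$ and $P_{V_0}g'=0$. Applying the first inequality in (11) to $u-\bar s$ gives
$$\begin{aligned}\|z\|&\le\frac\eta2+\frac2\omega\big(\|P_{V_0}z\|+\|MYu\|\big)+\|MYu\|\\&\le\frac\eta2+4\eta^{1.08}+14\omega\big(\|z\|+\eta\Lambda\big).\end{aligned}$$
Since $\omega\Lambda\to0$ as $\eta\to0$, we obtain $\|z\|\le3\eta/4$. Hence $\|g+Hs\|\le\|z\|+\rho\|s\|\le\eta$, and $V$ is terminal.

On $\mathcal E$, then, either $V$ is terminal or $D>\eta^{1.8}/6$. So either $\mathbb P(V\text{ is terminal})\ge c\eta^{0.06}$ or $\mathbb ED\ge c\eta^{1.86}$. Both imply (c). ∎

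**Proof of Theorem 8** The lower bound is Theorem 4 with $\bar\beta=1$.

For the upper bound, replace $f(x)$ by $f(Rx)/(LR^2)$, where $R=\alpha_{\max}L$. This maps runs with exact steps to runs with exact steps. It replaces $\epsilon$ by $\epsilon/(LR)$ and $\Delta$ by $\Delta/(LR^2)$, and it leaves the claimed bound unchanged. We may therefore assume that $L=\alpha_{\max}=1$ and $L_H\le2$.

Fix $k\ge k_0$ with $\|g_k\|>\epsilon$, and let $W_k$ be as in the proof of Theorem 5. For the analysis only, append $r-l$ independent Gaussian rows to $S_k$, and let $U$ be the row space of the enlarged matrix. Given $U$, the row space $V$ of $S_k$ is uniformly distributed in $U$.

The projector $P_U$ is almost surely injective on $W_k$. By rotation invariance, there is $c_0=c_0(d)\in(0,1]$ such that, with probability at least $1/2$,
$$\|P_Uz\|\ge c_0\|z\|\quad\text{for all }z\in W_k .$$
For such $U$, apply Lemma 10 to the restriction of $m_k$ to $U$, with $\eta=c_0\epsilon/2$. If $V$ is terminal, then
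$$\|g_{k+1}\|\le c_0^{-1}\|P_U(g_k+H_ks_k)\|+\|s_k\|^2\le\epsilon .$$
In all cases, $f(x_k)-f(x_{k+1})\ge Q_k-\|s_k\|^3/3=D$.

Now average over $U$. Statements (a)–(c) then hold for $S_k$, with $\epsilon$ in place of $\eta$, with $c=c(d)$, and with "terminal" meaning that every exact step gives $\|g_{k+1}\|\le\epsilon$. By (3), Lemma 2 applies with $n=1$ and
$$\pi=c\min\big\{\Psi_{r-l}(\epsilon^{3/2},\epsilon^2)/\Delta,\ \epsilon^{1/2}\big\}.$$
For small $\epsilon$ the first entry is the smaller one, and $k_0$ is negligible. ∎

**Proof of Theorem 9** Rescale as above. Theorem 5 excludes $a<3/2$ and $3/2<a<7/4$, and shows that Gaussian sketches with $l=r$ give $a=3/2$.

Next we exclude $a>2$. If $Se=0$ almost surely for some unit vector $e$, then $t(x_k)=0$ for all $k$ on $f_{W,e}$, for any $W$ containing $e$. In that case $\mathcal N(\epsilon)=\infty$ for small $\epsilon$. Otherwise $\mathbb EP_V$ is positive definite. Inequality (7) holds for every subspace $V$, so $\mathbb ED\ge c\epsilon^2$ before termination, and Lemma 2 gives $\mathcal N(\epsilon)=\mathcal O(\epsilon^{-2})$.

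It remains to realise each $a\in[7/4,2]$. Take $l=r-1$, fix $W$ and $e$, and let $\zeta=\zeta(S)$ be as in Lemma 6. Under the Gaussian law $\mathbb P$, the line $W\cap\ker S$ is uniform in $W$, so (4) gives $\mathbb P(\zeta\le\delta)\le C\delta$. For $\nu\ge1$, let $\mathbb P_\nu$ have density proportional to $\zeta^{\nu-1}$ with respect to $\mathbb P$. Then
$$\mathbb P_\nu(\zeta\le\delta)\le C'\delta^\nu,\qquad\mathbb P_\nu(E)\ge c\,\mathbb P(E)^\nu\quad\text{for every event }E.\tag{12}$$
For the second inequality, remove from $E$ the set on which $\zeta\le\mathbb P(E)/(2C)$. At least half of its Gaussian probability remains.

By Lemma 6 and the first inequality in (12), sketches drawn from $\mathbb P_\nu$ have $\mathcal N(\epsilon)=\Omega\big(1/\Psi_\nu(\epsilon^{3/2},\epsilon^2)\big)$. This is $\Omega(\epsilon^{-3/2-\nu/4})$ for $1\le\nu<2$, and $\Omega(\epsilon^{-2})$ for $\nu=3$.

The second inequality in (12) transfers statements (a) and (b) from the proof of Theorem 8 to $\mathbb P_\nu$. By (b), at each iterate $x_k$ with $k_0\le k<N_\epsilon$, either $f$ decreases by $c\epsilon^{3/2}$ with probability at least $c\epsilon^{\nu/4}$, or the method terminates with probability at least $c\epsilon^{\nu/2}$. Lemma 2 then gives $\mathcal N(\epsilon)=\mathcal O(\epsilon^{-3/2-\nu/4})$ for $1\le\nu<2$. Similarly, (a) gives $\mathcal N(\epsilon)=\mathcal O(\epsilon^{-2})$ for $\nu=3$. ∎

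**Comparison with related work** The analyses of R-ARC in [5, 13, 14] give sufficient conditions for the order $\epsilon^{-3/2}$, with exponentially small failure probability. Our upper bounds are in expectation, and we have not optimised their dependence on the dimension. Zhao, Lucchi and Doikov [15] bound the complexity of cubic regularisation on random coordinate blocks by an $\epsilon^{-3/2}$ term plus an $\epsilon^{-2}$ term that vanishes when $l=d$. Remark 7(a) explains why no intermediate exponent appears for such sketches. The general $\epsilon^{-3/2}$ statement of Higuchi, Poirion and Takeda [10] concerns a different method, under a condition that ties $l/d$ to $\epsilon$. The closest negative result we know is that of Fuji, Poirion and Takeda [8], who rule out local superlinear convergence of a subspace Newton method with too small a sketch. We know of no published global lower bound for R-ARC above the order $\epsilon^{-3/2}$.

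Two ingredients have precedents in randomised linear algebra. First, sketch-and-project rates are governed by expected projections [6, 9], and Gower and Richtárik [9] compute a square-root dependence on the condition number for Gaussian directions in the plane. That is the linear counterpart of our case $q=1$. Second, averaging over a randomly oriented instance is a standard route to lower bounds for all oblivious sketches. Epperly and Webber [7] prove sharp lower bounds of this kind for sketched least squares and low-rank approximation, where small amounts of oversampling determine whether the expected error is finite. Here the heavy tail helps the algorithm, and the cubic term determines where it is truncated.

## 5. Conclusion

In fixed dimension, the embedding hypothesis of R-ARC can be weakened to injectivity with positive probability. Under the moment condition on the sketch, it can be weakened no further: once it fails, the complexity jumps from $\epsilon^{-3/2}$ to at least $\epsilon^{-7/4}$. Under (5), Gaussian sketches have the best possible order in $\epsilon$ at every sketch size.

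We have not shown that the upper bounds for $l<r$ persist for inexact steps or larger $\alpha_{\max}$, where the rare long steps may be rejected. The lower bounds apply to Algorithm 1, and do not cover methods that adapt their subspaces to the objective or combine derivatives from several sketches.
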